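# A Dual Moment Formulation for Chance-Constrained Stochastic Shortest Path with Signed Costs and Exact Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that both spends and recovers energy must keep the probability of overrunning its budget small. Alyassi and Khonji model budget risk by global chance constraints. For a fixed horizon and non-negative costs, they reduce the problem to a polynomial-size integer program by enlarging each budget by a factor $1+\epsilon$. We give a fully polynomial-time scheme that keeps the budgets of one resource exact. Costs may have either sign, runs may be exponentially long, and the number of constraints on the resource is arbitrary. The resulting stochastic policy earns a $1-\epsilon$ fraction of the optimal utility and meets each risk bound within a factor $1+\epsilon$. If the risk bounds have a feasibility margin, it violates no constraint. The method is a flow linear program that conserves only low-order moments of the accumulated cost.

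## I. Introduction

The Stochastic Shortest Path (SSP) problem [3] asks for an optimal policy in a Markov Decision Process (MDP) that ends at a goal. Its dual linear program (LP) describes a policy as a flow, and bounds on expected costs are linear in that flow [2].

A *global chance constraint* instead bounds by $\Delta$ the probability that the accumulated cost exceeds a budget $P$. Alyassi and Khonji [1] call the resulting problem GCC-SSP. For horizon $h$, their Theorem 2 rounds the accumulated cost to $O(h^2/\epsilon)$ values. An optimal solution of the rounded instance loses no utility and respects $\Delta$, but only for the budget $(1+\epsilon)P$. It is obtained from an integer program, and a polynomial-time approximation is left for future work. Their definition admits negative costs, but their reduction treats the partial sums as non-decreasing.

Several later works give approximations for a finite horizon. Khonji [11] studies transitions with a locality property. McMahan and Zhu [18] and McMahan [16] treat anytime, almost-sure and expectation constraints. The closest result is McMahan's bicriteria algorithm [17], which includes chance constraints but allows an additive violation and takes time polynomial in the horizon. The recent learning algorithm of Lu and Yi [15] also works with rounded budgets. For a single objective, one can keep the budget exact by discretizing values instead of costs [8], [9], at the price of an error in every stage. Jiang and Zhao [10] allow an unbounded number of stages in a renewal problem with non-negative sizes.

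Costs of both signs arise, for example, in an electric vehicle with regenerative braking. Exact feasibility is PSPACE-hard already for acyclic instances with non-negative costs [7]. With signed costs and cycles, related exact questions are as hard as the Positivity problem for linear recurrences [19]. Brázdil et al. [4] approximate the termination probability of one-counter MDPs in exponential time, without our assumption that all runs end. We know of no earlier polynomial-time scheme for chance constraints with signed costs and cycles.

We make three contributions. First, we give a flow LP with polynomially many constraints, and a rounding procedure whose error remains negligible over exponentially long runs. Second, we use it to halve the resource augmentation repeatedly until none is left. This gives our main result, Theorem 2: in time polynomial in the input length and $1/\epsilon$, we compute a policy with

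$$\Pr(\text{cost}>P^j)\le(1+\epsilon)\Delta^j\ \text{ for all } j,\qquad \mathbb E[\text{utility}]\ge(1-\epsilon)\,\mathrm{OPT}.$$

Third, we remove the factor on $\Delta^j$ under a feasibility margin, and show that the remaining relaxations are necessary unless P = NP.

Testing flow equations against a few functions is the idea behind approximate linear programming [5] and moment relaxations in optimal control [13]. Averaging translated solutions goes back to Krylov's analysis of Bellman equations [12]. Our pruning step is the value discretization of [8], [9].

## II. GCC-SSP with Signed Costs

This section gives (A) the model, (B) an additive form of its constraints, (C) the moment LP, and (D) the rounding procedure.

### A. Problem Definition

An instance is a tuple $M=\langle\mathcal S,\mathcal A,T,U,C,s_0,(P^j,\Delta^j)_{j\in\mathcal N}\rangle$ with $\mathcal N=\{1,\dots,n\}$, where

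- $\mathcal S$ and $\mathcal A$ are finite, $s_0\in\mathcal S$ is the start, and $\bot\notin\mathcal S$ is the goal;
- $T(s,a,s')$ is the probability of moving to $s'\in\mathcal S\cup\{\bot\}$;
- $U(s,a)\ge0$ is a utility;
- $C(s,a)\in\mathbb Z$ is a cost of either sign;
- $P^j\in\mathbb Z$ is a budget and $\Delta^j\in(0,1]$ is its risk bound.

All numbers are rational and written in binary, and $|M|$ is the input length. Rational costs and budgets can be scaled to integers. Policies may use the history and may randomize.

As in [7], we assume that every policy reaches $\bot$ almost surely from every state. The arrival time $h$ is random. The fixed-horizon model of [1] is the special case in which the state includes the time step.

Let $p$ be the least positive transition probability. No set of states can trap a run, so every policy reaches $\bot$ within $|\mathcal S|$ steps with probability at least $p^{|\mathcal S|}$. Hence

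$$\mathbb E[h]\le H:=\lceil|\mathcal S|\,p^{-|\mathcal S|}\rceil .$$

The number $H$ may be exponential in $|M|$.

For a run with states $S_t$ and actions $A_t$, put $G_t=\sum_{i<t}C(S_i,A_i)$. Each constraint is either *terminal* or *running*, with respective risks

$$\mathrm{Risk}^j(\pi)=\Pr(G_h>P^j),\qquad \mathrm{Risk}^j(\pi)=\Pr\Big(\max_{1\le t\le h}G_t>P^j\Big).$$

The two agree when costs are non-negative. The problem is

$$\text{(GCC-SSP)}\qquad \mathrm{OPT}=\sup_\pi\ \mathbb E\Big[\sum_{t<h}U(S_t,A_t)\Big]\quad\text{subject to}\quad \mathrm{Risk}^j(\pi)\le\Delta^j,\ j\in\mathcal N.$$

Rounding each step's cost fails in this model. Take fair $\pm1$ costs and about $4^b$ steps, so that $G_h$ has spread $2^b$. A polynomial-size uniform grid has spacing $K\approx2^b/\mathrm{poly}(b)$. Rounding up creates a large drift, and unbiased rounding multiplies the variance by $K$.

### B. Threshold Rewards

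A *threshold reward* is a function $f:\mathcal S\times\mathbb Z\times\mathcal A\to\mathbb Q^{n+1}$. We call its integer argument the *level*. Each coordinate must be

1. non-increasing and piecewise constant in the level, with explicitly listed pieces, and
2. either non-negative everywhere or non-positive everywhere.

The *payoff* of a policy $\pi$ from state $s$ and level $g$ is

$$y(\pi,s,g)=\mathbb E\Big[\sum_{t<h}f(S_t,g+G_t,A_t)\ \Big|\ S_0=s\Big].$$

For fixed $\pi$ it is non-increasing in $g$. Inequalities, absolute values and the addition of a scalar are applied to vectors coordinatewise.

**Lemma 1.** *From $M$ one can build in polynomial time an MDP with a threshold reward, still satisfying the termination assumption, with the following properties at level $0$.*

*(a) Every policy of $M$ has a counterpart whose payoff is $(\text{utility},-\mathrm{Risk}^1,\dots,-\mathrm{Risk}^n)$.*

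*(b) Every policy with payoff $y$ yields a policy of $M$ with utility $y^0$ and $\mathrm{Risk}^j\le-y^j$.*

*The construction preserves acyclicity and deterministic policies.*

The appendix contains the proofs of Lemmas 1–3 and Theorem 1. From now on $\mathcal S$, $\mathcal A$ and $H$ refer to the new MDP. Let $R\ge1$ be an integer with $|f|\le R$, and put $Y=HR$. All payoffs lie in $[-Y,Y]^{n+1}$.

### C. LP Formulation

Fix a probability vector $\lambda\in\mathbb Q^{n+1}$. An *entry* is a tuple $(s,\ell,y,\pi)$, with $\ell\in\mathbb Z\cup\{\infty\}$ and $y\in[-Y,Y]^{n+1}$, such that

$$y(\pi,s,g)\ge y\qquad\text{for all }g\le\ell .$$

Its *level* is $\ell$ and its *value* is $\lambda\cdot y$. A *library* is a finite set of entries that includes an entry of level $\infty$ for each state.

The *best entry at $(s,g)$* has the largest value among entries with state $s$ and level at least $g$. Write $y[s,g]$ for its vector and $W(s,g)=\lambda\cdot y[s,g]$. The function $W(s,\cdot)$ is non-increasing.

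Fix integers $u,d\ge1$, and partition $\mathbb Z$ into *cells* $\{iu,\dots,iu+u-1\}$. Let $\Omega$ be a finite union of cells. Let $\Omega'$ be the union of the cells that meet $\Omega$ or some translate $\Omega+C(s,a)$. Fix a start $(s^\circ,g^\circ)$ with $g^\circ\in\Omega$.

For $g\in\Omega$, the variable $x_{s,g,a}\ge0$ is the flow that plays $a$ at $(s,g)$. For $g\in\Omega'$, the variable $z_{s,g}\ge0$ is the flow handed to the library. Variables outside these ranges are zero. The *imbalance* is

$$\nu_s(g)=\sum_a x_{s,g,a}+z_{s,g}-\mathbf 1[(s,g)=(s^\circ,g^\circ)]-\sum_{\tilde s,a}T(\tilde s,a,s)\,x_{\tilde s,\,g-C(\tilde s,a),\,a}.\tag{1}$$

The ordinary dual LP requires $\nu=0$, which takes exponentially many equations when $u$ is large. We require only $d$ moments to vanish in each cell:

$$
\begin{aligned}
\text{(Moment-LP)}\quad\max_{x,z\ge0}\ \ &\sum_{s,g,a}x_{s,g,a}\,\lambda\cdot f(s,g,a)+\sum_{s,g}z_{s,g}\,W(s,g)\\
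\text{subject to}\ \ &\sum_{g\in I}g^i\,\nu_s(g)=0\qquad\text{for } s\in\mathcal S,\ \text{cells }I\subseteq\Omega',\ 0\le i<d .
\end{aligned}
$$

**Lemma 2.** *Every feasible solution satisfies $\sum_s\|\nu_s\|_1\le3H$. An optimal solution with polynomially many non-zero variables can be computed in time polynomial in $d$, the number of cells, and the binary length of the data.*

### D. Randomized Rounding

A solution of Moment-LP need not be close to the flow of any policy. It becomes close after a random translation. Let $\kappa$ be the distribution of the sum of $d$ independent uniform variables on $\{0,\dots,u-1\}$, and let $*$ denote convolution.

**Lemma 3.** *If $\nu$ is supported on one cell and $\sum_g g^i\nu(g)=0$ for $0\le i<d$, then $\|\nu*\kappa\|_1\le\frac{2^d}{d!}\|\nu\|_1$.*

The following policy keeps a *virtual level* $v$.

> **Algorithm 1: Rounding$[x,z]$**
>
> Set $s\leftarrow s^\circ$ and $v\leftarrow g^\circ+\xi$, where $\xi\sim\kappa$. While $s\ne\bot$:
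>
> 1. Give each variable $x_{s,g,a}$ the weight $x_{s,g,a}\,\kappa(v-g)$, and each $z_{s,g}$ the weight $z_{s,g}\,\kappa(v-g)$.
> 2. If all weights vanish, finish the run with the policy of an entry of level $\infty$ at $s$. Otherwise draw a variable with probability proportional to its weight.
> 3. If it is $z_{s,g}$, finish the run with the policy of the best entry at $(s,g)$.
> 4. If it is $x_{s,g,a}$, play $a$, add $C(s,a)$ to $v$, and observe the next state $s$.

**Theorem 1.** *Let $(x,z)$ be feasible for Moment-LP, and put*

$$\bar y=\sum_{s,g,a}x_{s,g,a}f(s,g,a)+\sum_{s,g}z_{s,g}\,y[s,g].$$

*The policy $\pi$ of Algorithm 1 satisfies*

$$y(\pi,s^\circ,g)\ge\bar y-3H^2Y\,\frac{2^d}{d!}\qquad\text{for all } g\le g^\circ-d(u-1).$$

A value of $d$ logarithmic in $H$ and $Y$ therefore suffices. The shift $d(u-1)$ is a resource augmentation, which we now eliminate.

## III. GCC-SSP without Resource Augmentation

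### A. Halving the Augmentation

Suppose a library is nearly optimal when granted $D$ extra units of budget. Those units change $W$ only within distance $D$ of an entry's level. Everywhere else the library is nearly optimal without them. The remaining windows are covered by polynomially many cells of width about $D/(2d)$, so Moment-LP can treat them with augmentation about $D/2$.

Fix an accuracy $\alpha\in(0,\frac12]$. Let $\Theta\ge1$ be an integer of polynomial length such that $f(s,g,a)$ equals a fixed $f^{\rm lo}(s,a)$ for $g\le-\Theta$ and a fixed $f^{\rm hi}(s,a)$ for $g\ge\Theta$. Define

$$L=32H^2R,\qquad \Lambda=\Theta+L\max|C|,\qquad J=\lceil\log_2(2\Lambda+1)\rceil,\qquad \theta=\frac1{16J},\qquad \rho=\frac{\alpha}{2J}.$$

Let $d$ be the least positive integer with $3H^2Y2^d/d!\le\theta$, and set

$$D_k=(d+1)(2^k-1).$$

Both $J$ and $d$ are polynomial in the input length. Also $D_J\ge2\Lambda$ and $D_0=0$. None of these parameters depends on $\lambda$.

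Whenever an entry is created, we round its coordinates down to multiples of $\theta$ and raise any coordinate below $-Y$ to $-Y$. The entry remains valid and loses at most $\theta$ in value.

Let $\mathcal V$ consist of the numbers $\pm((1+\rho)^i-1)$ for $i=0,1,\dots$, up to the first $i$ with $(1+\rho)^i\ge1+Y$. To *prune* a library, keep for each state and each $w\in\mathcal V$ one entry of largest level among those of value at least $w$, if there is one. An entry of level $\infty$ survives for each state. Neighbors $w,w'$ in $\mathcal V$ differ by $\rho(1+\min(|w|,|w'|))$. Hence pruning replaces $W(s,g)$ by at least $\psi(W(s,g))$, where

$$\psi(w)=w-\rho(|w|+1).\tag{2}$$

The function $\psi$ is increasing.

> **Algorithm 2: Halving$[\lambda,\alpha]$**
>
> 1. Compute stationary policies $\pi^{\rm hi}$ and $\pi^{\rm lo}$ that are optimal from all states for the rewards $\lambda\cdot f^{\rm hi}$ and $\lambda\cdot f^{\rm lo}$. Let $y^{\rm hi}_s$ and $y^{\rm lo}_s$ be their respective expected totals of $f^{\rm hi}$ and $f^{\rm lo}$ from $s$.
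> 2. Let $\mathcal L_J$ contain $(s,\infty,y^{\rm hi}_s,\pi^{\rm hi})$ and $(s,-\Lambda,y^{\rm lo}_s-\frac1{16},\pi^{\rm lo})$ for all $s$.
> 3. For $k=J-1,\dots,0$, with $u=2^k$:
>    - Let $\Omega$ be the union of the cells that meet $[\ell+1,\ell+D_{k+1}]$ for some finite level $\ell$ in $\mathcal L_{k+1}$.
>    - For each state $s^\circ$ and each left endpoint $g^\circ$ of a cell in $\Omega$, solve Moment-LP with library $\mathcal L_{k+1}$. Create the entry $(s^\circ,\,g^\circ-d(u-1),\,\bar y-\theta,\,\pi)$ given by Theorem 1.
>    - Add these entries to $\mathcal L_{k+1}$ and prune, obtaining $\mathcal L_k$.
> 4. Return the best entry of $\mathcal L_0$ at $(s_0,0)$.

**Lemma 4.** *Algorithm 2 runs in time polynomial in the input length and $1/\alpha$. The vector $\hat y$ of the returned entry satisfies*

$$\lambda\cdot\hat y\ \ge\ \lambda\cdot(y-\alpha|y|)-1\qquad\text{for every payoff } y=y(\pi,s_0,0).$$

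**Proof.** Write $\lambda\cdot y(\pi,s,g)=X-Z$, where $X\ge0$ collects the non-negative coordinates of $f$ and $Z\ge0$ collects the others. Define

$$F_i(\pi,s,g)=(1-\rho)^iX-(1+\rho)^iZ-e_i,\qquad e_i=(1+\rho)^i\big(\tfrac18+i(2\theta+\rho)\big).$$

The function $F_i$ is non-increasing in $g$. Let $W_k$ be the value function of $\mathcal L_k$. We show by downward induction on $k$ that

$$W_k(s,g-D_k)\ge F_{J-k}(\pi,s,g)\qquad\text{for all }\pi,s,g.\tag{3}$$

*Base case.* Under any policy, the expected number of steps after the first $L$ is at most $H\Pr(h>L)\le H^2/L$. From a level $g\le-\Lambda$, the first $L$ rewards are given by $f^{\rm lo}$. The payoff therefore differs from the expected total of $f^{\rm lo}$ by at most $2RH^2/L=\frac1{16}$. The same holds for $g\ge\Lambda$ and $f^{\rm hi}$. Together with $f^{\rm hi}\le f\le f^{\rm lo}$, this shows that the initial entries are valid.

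If $g\le\Lambda$, then $g-D_J\le-\Lambda$ and $X-Z\le\lambda\cdot y_s^{\rm lo}$, so we use the entry of level $-\Lambda$. If $g>\Lambda$, then $X-Z\le\lambda\cdot y_s^{\rm hi}+\frac1{16}$, so we use the entry of level $\infty$. In both cases

$$W_J(s,g-D_J)\ge X-Z-\tfrac1{16}-\theta\ge F_0(\pi,s,g).$$

*Inductive step.* Assume (3) for $k+1$, and put $i=J-k-1$. If $g\notin\Omega$, no entry of $\mathcal L_{k+1}$ has its level in $[g-D_{k+1},g-1]$. Hence

$$W_{k+1}(s,g)=W_{k+1}(s,g-D_{k+1})\ge F_i(\pi,s,g)\qquad\text{for all }\pi,s\text{ and } g\notin\Omega.\tag{4}$$

Now let $g\in\Omega$, and let $g^\circ$ be the left endpoint of its cell. Run $\pi$ from $(s,g^\circ)$, and stop it on its first visit to a non-goal state at a level outside $\Omega$. Its expected action counts and stopping probabilities form a solution of Moment-LP with $\nu=0$.

Apply (4) to the continuation of $\pi$ after each stopping history. Gains before the stop count with coefficient $1\ge(1-\rho)^i$, and losses with coefficient $1\le(1+\rho)^i$. The run stops at most once, so $e_i$ is subtracted at most once. The LP optimum $\lambda\cdot\bar y$ is thus at least

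$$F_i(\pi,s,g^\circ)\ge F_i(\pi,s,g).$$

The entry created from it has value at least $F_i(\pi,s,g)-2\theta$ and level $g^\circ-d(u-1)\ge g-D_k$.

For every $g$, the unpruned library therefore has value at least $F_i(\pi,s,g)-2\theta$ at $(s,g-D_k)$. By (2) and the triangle inequality,

$$W_k(s,g-D_k)\ge(1-\rho)^{i+1}X-(1+\rho)^{i+1}Z-(1+\rho)(e_i+2\theta)-\rho\ge F_{i+1}(\pi,s,g).$$

This proves (3).

Take $k=0$ and $(s,g)=(s_0,0)$. We have $(1-\rho)^J\ge1-\alpha$, $(1+\rho)^J\le1+\alpha$, and $e_J\le\frac32(\frac18+\frac18+\frac14)<1$. Since $\lambda\cdot|y|=X+Z$, the stated inequality follows.

*Running time.* Each library has $O(|\mathcal S|\log(2+Y)/\rho)$ entries, and each entry contributes at most $2d+4$ cells to $\Omega$. A new level lies within $3(d+1)2^k$ of an old one, so levels have polynomial length. The vectors have polynomial length because they are rounded. Lemma 2 applies to each of the polynomially many LPs. ∎

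The returned policy is described by the stored LP solutions. During a run it remembers its current entry and one integer of polynomial length, and it changes entries at most $J$ times. Each decision takes polynomial time, since $\kappa$ can be evaluated by inclusion–exclusion with $d+1$ terms.

### B. Exact Budgets

We use the following form of the ellipsoid method [6, Theorems 6.4.1 and 6.4.9, Lemma 6.5.15].

**(E)** Let a polyhedron be defined by a finite list of rational inequalities of polynomial length. Suppose an oracle returns a listed inequality violated by a given point, or confirms that there is none. Then polynomial time and polynomially many calls suffice to find a point of the polyhedron or establish that it is empty. For a feasible bounded LP over the polyhedron, they also suffice to compute an optimal dual solution supported on the returned inequalities.

**Lemma 5.** *Let $b\in\mathbb Q^{n+1}$, and let $\beta,\tau\in(0,1)$ be rational. In time polynomial in the binary length of the data and in $1/\beta$, one can either correctly report that no policy has payoff at least $b$ from $(s_0,0)$, or return a policy with payoff at least $b-\beta|b|-\tau$.*

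**Proof.** Multiply coordinate $j$ of $f$ and of $b$ by $3/(\beta|b^j|+\tau)$. The task is now to reach $b-3$, and $|b|\le3/\beta$. Take $\alpha=\beta/3$. The map $w\mapsto w-\alpha|w|$ is increasing. So if some payoff is at least $b$, Lemma 4 gives

$$\lambda\cdot(\hat y-b)\ge-2\qquad\text{for every }\lambda.\tag{5}$$

Let $\mathcal Y$ be the finite set of vectors in $(\theta\mathbb Z\cap[-Y,Y])^{n+1}$ that are at most some payoff. Apply (E) to the polytope of probability vectors $\lambda$ satisfying $\lambda\cdot(y-b)\le-3$ for all $y\in\mathcal Y$.

Answer a query inside the simplex by running Algorithm 2. If $\lambda\cdot(\hat y-b)\le-3$, report that $b$ is unattainable, which is correct by (5). Otherwise $\hat y\in\mathcal Y$ supplies a violated inequality. If the method finds a point of the polytope, (5) fails at that point, and we make the same report.

In the remaining case the method declares the polytope empty after seeing $\hat y_1,\dots,\hat y_q$. Its oracle answers are equally valid for the polytope defined by these $q$ vectors alone, so that polytope is also empty. Thus $\min_\lambda\max_i\lambda\cdot(\hat y_i-b)>-3$. By the minimax theorem, some convex combination of the $\hat y_i$ is at least $b-3$. Find it by linear programming, and use its weights to choose one of the $q$ policies at the start of the run. ∎

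**Theorem 2 (main result).** *There is an algorithm that, given a GCC-SSP instance $M$ with signed costs and $\epsilon\in(0,1)$, runs in time polynomial in $|M|$ and $1/\epsilon$. It either correctly reports that $M$ is infeasible, or returns a stochastic policy $\pi$ with*

$$\mathrm{Risk}^j(\pi)\le(1+\epsilon)\Delta^j\qquad\text{for all } j\in\mathcal N,$$

*measured at the original budgets $P^j$. If $M$ is feasible, the utility of $\pi$ is at least $(1-\epsilon)\,\mathrm{OPT}$.*

**Proof.** Compute an unconstrained optimal policy $\pi_U$ and its utility $U^*$. Put $\mu=\frac\epsilon4\min_j\Delta^j$. Consider the target utilities $\omega=0$ and $\omega=(1-\frac\epsilon4)^iU^*$ for $i=0,1,\dots$, up to the first that is at most $\mu U^*$. There are polynomially many.

For each target, apply Lemmas 1 and 5 with

$$b=(\omega,-\Delta^1,\dots,-\Delta^n),\qquad\beta=\tfrac\epsilon4,\qquad\tau=\min(\mu,\tfrac\epsilon4\omega),$$

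using $\tau=\mu$ when $\omega=0$. An accepted target yields utility at least $(1-\frac\epsilon2)\omega$ and risks at most $(1+\frac\epsilon2)\Delta^j$. If $\omega=0$ is rejected, $M$ is infeasible.

Otherwise follow $\pi_U$ with probability $\mu$, and the policy of the largest accepted target with probability $1-\mu$. Each risk is at most $(1+\frac\epsilon2)\Delta^j+\mu\le(1+\epsilon)\Delta^j$.

If $\mathrm{OPT}\le\mu U^*$, the contribution of $\pi_U$ already reaches $\mathrm{OPT}$. If not, some target satisfies $(1-\frac\epsilon4)\mathrm{OPT}\le\omega<\mathrm{OPT}$ and must be accepted. The utility is then at least $(1-\frac\epsilon4)^2(1-\frac\epsilon2)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. ∎

**Corollary 3.** *Suppose we are given $\gamma\in(0,1]$ such that some policy has $\mathrm{Risk}^j\le(1-\gamma)\Delta^j$ for all $j$. Then a policy that satisfies every constraint exactly, with utility at least $(1-\epsilon)\mathrm{OPT}$, can be computed in time polynomial in $|M|$, $1/\epsilon$ and $1/\gamma$.*

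**Proof.** Mix any feasible policy with the assumed one, giving the latter weight $\epsilon/2$. This shows that the instance with risk bounds $(1-\epsilon\gamma/2)\Delta^j$ has optimum at least $(1-\epsilon/2)\mathrm{OPT}$. Apply Theorem 2 to it with accuracy $\epsilon\gamma/2$. ∎

In particular, if a risk-free fallback policy exists, we obtain a fully polynomial-time approximation scheme with no violation of any kind.

### C. Further Resources and Deterministic Policies

The model of [1] allows several cost functions and emphasizes deterministic policies. The next two statements cover these cases and are proved in the appendix.

**Corollary 4.** *Add a fixed number of chance constraints, each on its own non-negative cost function with a positive budget. Theorem 2 still holds, with only these additional budgets enlarged by a factor $1+\epsilon$.*

**Proposition 5.** *For a fixed-horizon instance with a constant number of constraints, Theorem 2 holds for deterministic history-dependent policies. The output is deterministic, and feasibility and $\mathrm{OPT}$ refer to this class.*

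### D. Necessity of the Relaxations

Theorem 2 of [1] keeps the utility and the risk bounds exact and relaxes the budget. Once the budget is exact, each relaxation in our results is forced unless P = NP. This holds already for a fixed horizon and non-negative costs.

*Risk.* Without a margin, deleting the factor $1+\epsilon$ from Theorem 2 would decide feasibility. That is PSPACE-hard for acyclic MDPs with one budget [7, Theorem 7].

*Utility.* Take a knapsack instance with positive integer values of total $V$, capacity $P$ and integer target $\omega$. Let the policy take or skip each item in turn, with weights as costs and values as utilities. Set $\Delta=1/(4V)$. A yes-instance has $\mathrm{OPT}\ge\omega$. In a no-instance, every policy of risk at most $2\Delta$ has utility at most $\omega-1+2\Delta V<\omega$. So testing an exact utility target is NP-hard even with the risk relaxed.

*A second exact resource.* Take a partition instance. Let the policy charge each number to one of two resources, each with half the total as its budget. A yes-instance admits zero risk. In a no-instance every run exceeds a budget, so one risk is at least $1/2$. With $\Delta^1=\Delta^2=1/5$, a version of Theorem 2 for two exact resources would separate these cases.

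## IV. Conclusion

Conserving a few moments of the accumulated cost suffices to plan under exact budgets with signed costs and exponentially long runs. The running time is polynomial but has not been optimized, and we report no experiments. We leave open the extension to deterministic policies on cyclic instances, and to instances in which some policies never reach the goal.

## V. Appendix

### A. Proof of Lemma 1

Set $f^0=U$. For a terminal constraint, set

$$f^j(s,g,a)=-T(s,a,\bot)\,\mathbf 1[g+C(s,a)>P^j].$$

Its expected total is $-\mathrm{Risk}^j$.

Number the running constraints $1,\dots,q$ in non-decreasing order of budget. Add to the state an index $i\in\{0,\dots,q\}$, initially $0$. With each action the policy also chooses the next index $i'\ge i$. For $j\le q$, put $f^j=-1$ if

$$i<j\quad\text{and}\quad\big(i'\ge j\ \text{ or }\ g+C(s,a)>P^j\big),$$

and $f^j=0$ otherwise. This is non-increasing in $g$.

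Suppose a step ends above $P^j$. If $i<j$, that step is penalized. If $i\ge j$, the earlier step that first raised the index to $j$ or more was penalized. This proves (b).

For (a), let $i'$ be the number of running budgets exceeded so far, including by the current step. Then constraint $j$ is penalized exactly once on runs that exceed $P^j$, and never on other runs. ∎

### B. Proof of Lemma 2

Let $t(s)\in[1,H]$ be the largest expected time to reach the goal from $s$. For every action,

$$t(s)\ge1+\sum_{s'\in\mathcal S}T(s,a,s')\,t(s').$$

The constraints with $i=0$ give $\sum_g\nu_s(g)=0$. Multiplying by $t(s)$ and summing over $s$ yields

$$\sum x+\sum z\le t(s^\circ)\le H.$$

By (1), $\sum_s\|\nu_s\|_1\le2H+1\le3H$. The LP is therefore bounded. It is feasible, since we may set $z_{s^\circ,g^\circ}=1$ and all other variables to zero.

The dual variables are the coefficients of functions $p_s$ that are polynomials of degree less than $d$ on each cell of $\Omega'$. The dual constraints are

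$$p_s(g)-\sum_{s'\in\mathcal S}T(s,a,s')\,p_{s'}(g+C(s,a))\ge\lambda\cdot f(s,g,a)\quad(g\in\Omega),$$

$$p_s(g)\ge W(s,g)\quad(g\in\Omega').$$

Each has polynomial length. Split the range of $g$ at the cell boundaries, at their translates by $-C(s,a)$, and at the jumps of $f$ and $W$. Separation then amounts to minimizing polynomially many rational univariate polynomials over the integers of an interval.

Such a minimum is attained at an endpoint or next to a real root of the derivative. These candidates are found in polynomial time by Sturm sequences and bisection. Statement (E) now gives an optimal $(x,z)$ of polynomial support. ∎

### C. Proof of Lemma 3

The moment conditions are invariant under translation, so take the cell to be $\{0,\dots,u-1\}$. Identify a sequence with its generating polynomial in $\zeta$. For $g\ge0$,

$$\zeta^g=\sum_{i<d}\binom gi(\zeta-1)^i+(\zeta-1)^dq_g(\zeta),\qquad q_g(\zeta)=\sum_{k=0}^{g-d}\binom{g-1-k}{d-1}\zeta^k .$$

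The coefficients of $q_g$ are non-negative and sum to $\binom gd\le u^d/d!$.

Since $\binom gi$ is a polynomial of degree $i$ in $g$, the moment conditions give $\nu(\zeta)=(\zeta-1)^dq(\zeta)$, where $q=\sum_g\nu(g)q_g$. Also $\kappa(\zeta)=u^{-d}(\zeta^u-1)^d/(\zeta-1)^d$. Therefore

$$\|\nu*\kappa\|_1=u^{-d}\,\|q(\zeta)(\zeta^u-1)^d\|_1\le u^{-d}\cdot\frac{u^d}{d!}\|\nu\|_1\cdot2^d .\qquad∎$$

### D. Proof of Theorem 1

The true level starts at or below $v-d(u-1)$. It stays there, because both levels change by the same costs. A variable indexed by $g$ is drawn only if $\kappa(v-g)>0$, which implies $g\ge v-d(u-1)$. Hence the true level never exceeds the index $g$ of the drawn variable.

Credit an iteration with $f(s,g,a)$ if it draws $x_{s,g,a}$, and with the vector of the entry used if it hands over to the library. By monotonicity of $f$ and validity of the entries, the payoff is at least the expected total credit.

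Let $c(s,v)\in[-Y,Y]^{n+1}$ be the expected credit of an iteration at $(s,v)$. Let $\bar m(s,v)$ be the total weight in step 1. Since $\kappa$ sums to one,

$$\sum_{s,v}\bar m(s,v)\,c(s,v)=\bar y.\tag{6}$$

Let $Q$ be the substochastic transition matrix between consecutive iterations, indexed by $\mathcal S\times\mathbb Z$. Let $m_0$ be the initial distribution of $(s,v)$. The rows of $\sum_{t\ge0}Q^t$ sum to at most $H$. The expected numbers of iterations at the pairs $(s,v)$ form the row vector $m=m_0\sum_tQ^t$.

Convolving (1) with $\kappa$ gives

$$\bar m-\bar mQ=m_0+\nu*\kappa .$$

Multiplying by $\sum_tQ^t$, we get $\bar m-m=(\nu*\kappa)\sum_tQ^t$. Apply Lemma 3 to each state and cell, and then Lemma 2:

$$\|\bar m-m\|_1\le H\cdot\frac{2^d}{d!}\cdot3H .$$

The expected total credit is $\sum_{s,v}m(s,v)\,c(s,v)$. By (6), it is at least $\bar y-3H^2Y2^d/d!$. ∎

### E. Proof of Corollary 4

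We round the additional costs at random, a standard device in stochastic knapsack problems (see [14]). Consider one additional constraint, with total cost $G$, budget $P$ and risk bound $\Delta$. Put

$$\eta=\epsilon/8,\qquad\delta=\epsilon\Delta/4,\qquad B=\lceil\log_2(2/\delta)\rceil,\qquad K=\eta^2P/B .$$

Record a step of cost $c$ as $K(\lfloor c/K\rfloor+\chi_t)$. Here $\chi_t$ is a fresh Bernoulli variable whose mean $\mu_t$ is the fractional part of $c/K$. Let $\hat G$ be the recorded total.

For $\sigma=\pm\eta$ we have $e^\sigma-1-\sigma\le\eta^2$. So the process $\exp\big(\sigma\sum(\chi_t-\mu_t)-\eta^2\sum\mu_t\big)$ is a non-negative supermartingale under every policy. Stop it at $h$, apply Markov's inequality, and use $K\sum\mu_t\le G$. Except with probability $2e^{-B}\le\delta$,

$$|\hat G-G|\le\eta G+KB/\eta=\eta(G+P).$$

On this event,

$$G\le P\ \Longrightarrow\ \hat G\le(1+2\eta)P\ \Longrightarrow\ G\le(1+\epsilon)P .$$

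Add the recorded total to the state, and freeze it once it passes $(1+2\eta)P$. It takes $O(B/\eta^2)$ values, so a fixed number of such counters keeps the instance polynomial. Add a reward coordinate equal to minus the probability that the current step passes this mark for the first time. Give it the risk bound $\Delta+\delta$.

Every originally feasible policy remains feasible. The proof of Theorem 2 applies with these extra coordinates, and we run it with accuracy $\epsilon/4$. The output policy tosses the counter's coins itself and satisfies

$$\Pr\big(G>(1+\epsilon)P\big)\le(1+\epsilon/4)(\Delta+\delta)+\delta\le(1+\epsilon)\Delta .\qquad∎$$

### F. Proof of Proposition 5

The argument combines value discretization [8], [9] with the successor-by-successor recursion of [16]. Put the time step into the state and apply Lemma 1, obtaining an acyclic MDP. Set $\rho=\epsilon/(2|\mathcal S|^2)$. We build entries with deterministic policies in reverse topological order.

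For a state $s$ and action $a$, start from the pairs $(\ell,f(s,\ell,a))$. Here $\ell$ ranges over the right endpoints of the pieces of $f(s,\cdot,a)$, including $\infty$. Process the non-goal successors $s'$ one at a time. Combine each current pair $(\ell,y)$ with each entry $(s',\ell',y',\pi')$ into

$$\big(\min(\ell,\ \ell'-C(s,a)),\ \ y+T(s,a,s')\,y'\big),$$

recording $\pi'$ as the continuation at $s'$. Round each non-zero coordinate down to the nearest number of the form $\pm(1+\rho)^i$ with $i\in\mathbb Z$. For each rounded vector, keep only a pair of largest level. The final pairs are valid entries for $s$.

Non-zero coordinates have magnitude between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Since $n$ is constant, all lists have polynomial size.

Fix a deterministic policy and a start $(s,g)$. Choose its first action and the piece containing $g$. By induction, choose entries that approximate its continuations from level $g+C(s,a)$. These choices produce an entry of level at least $g$.

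All summands in a coordinate have the same sign, so addition does not increase relative error. Each time step adds at most $|\mathcal S|$ roundings, and there are at most $|\mathcal S|$ time steps. Every coordinate is thus worse than the policy's payoff by a factor of at most $(1+\rho)^{|\mathcal S|^2}\le1+\epsilon$.

Among the entries at $s_0$ with level at least $0$ and $-y^j\le(1+\epsilon)\Delta^j$ for all $j$, return one with largest $y^0$. If there is none, no deterministic policy is feasible. ∎
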